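\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hF}{\widehat{F}}

\title{From optimization to learning by swapping one observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the training error can reach a small test error without a penalty or a constraint, provided it is stopped in time. For convex, Lipschitz and smooth losses, Stankewitz, M\"ucke and Rosasco proved a high probability bound to this effect using uniform concentration of gradients. We give a short, self-contained proof of their theorem. We subtract from the loss its tangent at the population minimizer, which leaves a nonnegative function, and then swap one training point with a test point. The only probabilistic inequalities needed are those of H\"older and Markov. The proof also lowers the constants, removes the factor $\log T$ for the last iterate, and applies to any number of iterations.
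\end{abstract}

\section{Introduction}

A learning algorithm sees the training error but is judged by the test error. For gradient descent, the first is controlled by a few lines of convex analysis. Passing to the second with high probability is harder, because the iterates depend on the data and are not confined to a set chosen in advance.

Stankewitz, M\"ucke and Rosasco \cite[Theorem 3.4]{SMR21} solve this problem for linear models in a Hilbert space. They obtain an excess risk of order $\sqrt{\log(4/\delta)/n}$ for the averaged iterate, and the same order times $\log T$ for the last iterate. Their proof rests on a uniform law for vector-valued empirical processes, coupled with an induction that keeps the iterates in a ball. Other approaches to such bounds use scalar empirical processes \cite{LRZ16,ALS22} or general tail bounds for stable algorithms \cite{FV19,BKZ20,NN26a,NN26b}. In each case a substantial concentration theorem carries the argument.

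We show that no such theorem is needed. The usual proof that a stable algorithm generalizes \emph{in expectation} swaps a training point with a test point \cite{BE02}. If the loss is nonnegative, the same swap can be made under an increasing weight, and then it bounds all moments. We apply this twice: to the empirical gradient at the minimizer, and to the loss minus its tangent at the minimizer. Together with three standard facts about gradient descent, which we also prove, this is the whole argument.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the results and relates them to earlier work, and Section~\ref{sec:tools} presents the two lemmas behind them. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:tools}.

\section{Learning with gradient descent}\label{sec:setting}

We work in the setting of \cite{SMR21} and keep its names for the assumptions. Let $\cH$ be a real separable Hilbert space, let $\cY\subset\R$, and let $Z=(X,Y)$ be a random element of $\cH\times\cY$. The sample $S=(Z_1,\dots,Z_n)$ consists of i.i.d.\ copies of $Z$ and is independent of $Z$. For a measurable loss $\ell:\cY\times\R\to\R$ and $z=(x,y)$, write
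\[
 f(w,z)=\ell(y,\langle x,w\rangle),\qquad
 \cL(w)=\E f(w,Z),\qquad
 \hL(w)=\frac1n\sum_{j=1}^n f(w,Z_j).
\]
The population risk $\cL$ is taken to be finite. We do not need $\ell\ge0$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{(Bound):} There is $\kappa\ge1$ with $\|X\|\le\kappa$ almost surely.
\item[\textbf{(A2)}] \textbf{(Min):} The risk $\cL$ attains its minimum over $\cH$ at a point $w_*$.
\end{enumerate}
We may therefore take all observations in $\cZ=\{x:\|x\|\le\kappa\}\times\cY$. Two samples in $\cZ^n$ are \emph{neighbors} if they differ in at most one coordinate.

\begin{definition}[Gradient descent]
Given a step size $\gamma>0$, put $v_0=0$ and $v_{t+1}=v_t-\gamma\nabla\hL(v_t)$. After $T\ge1$ steps, the output is the last iterate $v_T$ or the average $\overline v_T=\frac1T\sum_{t=1}^Tv_t$.
\end{definition}

\section{Main results and discussion}\label{sec:main}

The following conditions are imposed for every $y\in\cY$, with constants $L,M>0$.
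\begin{enumerate}
\item[\textbf{(A3)}] \textbf{(Conv):} The function $\ell(y,\cdot)$ is convex.
\item[\textbf{(A4)}] \textbf{(Lip):} The function $\ell(y,\cdot)$ is $L$-Lipschitz.
\item[\textbf{(A5)}] \textbf{(Smooth):} It has an $M$-Lipschitz derivative $\ell'(y,\cdot)$, and $\ell'$ is jointly measurable.
\end{enumerate}
Throughout, we abbreviate
\[
 G=\kappa L,\qquad \tau=\gamma T,\qquad \xi(z)=\nabla f(w_*,z),\qquad
 g=g(S)=\nabla\hL(w_*)=\frac1n\sum_{j=1}^n\xi(Z_j).
\]
Each $f(\cdot,z)$ is convex, and its gradient has norm at most $G$. Dominated convergence and \textbf{(Min)} give $\E\xi(Z)=\nabla\cL(w_*)=0$.

\subsection{Formulation of main results}

\begin{theorem}[Excess risk]\label{thm:main}
Assume \textup{(A1)--(A5)}. Let $\gamma\le1/(\kappa^2M)$, $T\ge1$ and $\delta\in(0,1]$, and set
\[
 \rho=\kappa L\sqrt{\frac{\log(4/\delta)}{n}}.
\]
With probability at least $1-\delta$, both outputs $v\in\{\overline v_T,v_T\}$ satisfy
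\begin{equation}\label{eq:main}
 \cL(v)-\cL(w_*)\le\frac{\|w_*\|^2}{2\gamma T}+10\|w_*\|\rho+40\gamma T\rho^2,
\end{equation}
and moreover $\|v_t-w_*\|\le\|w_*\|+6\gamma T\rho$ for all $t\le T$.
\end{theorem}

The main theorem of \cite{SMR21} is a special case.

\begin{corollary}[Theorem 3.4 of \cite{SMR21}]\label{cor:smr}
Assume \textup{(A1)--(A5)}. Let $T\ge3$, $\gamma\le\min\{1/(\kappa^2M),1\}$ and $\delta\in(0,1]$ satisfy
\begin{equation}\label{eq:n}
 \sqrt n\ge\max\{1,\,90\gamma T\kappa^2(1+\kappa L)(M+L)\}\sqrt{\log(4/\delta)}.
\end{equation}
Put $K=\max\{1,\|w_*\|^2\}\,\kappa^2(M+L)\sqrt{\log(4/\delta)/n}$. With probability at least $1-\delta$,
\[
 \cL(\overline v_T)-\cL(w_*)\le\frac{\|w_*\|^2}{2\gamma T}+180K,\qquad
 \cL(v_T)-\cL(w_*)\le\frac{\|w_*\|^2}{2\gamma T}+425K\log T.
\]
If $\gamma T=\sqrt n/\big(90\kappa^2(1+\kappa L)(M+L)\sqrt{\log(4/\delta)}\big)$, the two excess risks are at most $225(1+\kappa L)K$ and $470(1+\kappa L)K\log T$, respectively.
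\end{corollary}

Our proof gives $11$ in place of both $180$ and $425\log T$, and $56$ in place of both $225$ and $470\log T$. It also covers the extension in \cite[Remark 3.1]{SMR21}, which admits the exponential loss and the squared loss with bounded labels.

\begin{remark}[Local assumptions]\label{rem:local}
Let $R=\max\{1,3\|w_*\|\}$. Corollary~\ref{cor:smr} remains true if the Lipschitz bounds in \textbf{\textup{(Lip)}} and \textbf{\textup{(Smooth)}} hold only on $[-\kappa R,\kappa R]$.
\end{remark}

\subsection{Discussion of related work}

\textbf{Comparison with uniform convergence.}
The proof in \cite{SMR21} controls $\nabla\hL-\nabla\cL$ uniformly on a ball, following \cite{FSS18}. This takes McDiarmid's inequality, symmetrization, a vector contraction inequality \cite{Mau16} and the scalar contraction principle. An induction then confines the path to the ball, and a separate summation identity handles the last iterate at the price of $\log T$.

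A more classical route localizes the iterates and controls the scalar process $\cL-\hL$; see \cite{LRZ16,ALS22}, which also allow nonsmooth losses. In our setting, that route can be shortened by using Lemma~\ref{lem:gd}\,(i) and (ii) below. Even then it needs a tail bound for $\|g\|$, the bounded differences inequality, symmetrization and contraction. Lemma~\ref{lem:swap} replaces all four, and its proof is one chain of inequalities followed by a tangent line bound. No supremum over a function class appears.

\medskip\noindent
\textbf{Comparison with stability bounds.}
That nonexpansive gradient steps give stability is due to Hardt, Recht and Singer \cite{HRS16}. Here the stability parameter $\varepsilon$ can be of order $n^{-1/2}$, which is too large for the tail bounds of \cite{BE02,FV18} to give the desired rate. The bounds of \cite{FV19,BKZ20}, and the excess risk bounds of \cite{KZ21}, lose a factor $\log n$.

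Nguyen-Cung and Nguyen recently removed that factor, first by an estimate on the discrete cube and a transfer to product spaces \cite{NN26a}, and then by a weak type inequality and interpolation \cite{NN26b}. Combined with Lemma~\ref{lem:gd}, the variance-dependent bound in \cite{NN26b} would also give an estimate of the form \eqref{eq:main}. Our contribution is thus the elementary proof rather than the rate. Their theorems control the generalization gap on both sides for any stable algorithm with a bounded loss, and we do not reprove them.

\medskip\noindent
\textbf{Origin of the ingredients.}
Subtracting the tangent at $w_*$ and exploiting the sign of the remainder is an idea of Carmon, Livni and Yehudayoff \cite{CLY23}. They combine it with Bernstein's inequality and a net to study empirical risk minimizers in finite dimension. The unweighted swap is that of Bousquet and Elisseeff \cite{BE02}. Weighting a coupling identity to obtain tails is familiar from Stein's method \cite{Cha07,GG11}. A related selection argument of Feldman and Vondr\'ak \cite{FV18} gives a term $\sqrt{\varepsilon\log(1/\delta)}$ for losses in $[0,1]$. In Lemma~\ref{lem:swap}, a level $b$ of our choosing plays the role of the range of the loss, and subtracting the tangent allows $b$ to be as small as the optimization error. We are not aware of an earlier use of this combination.

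\section{From optimization to learning}\label{sec:tools}

The proof uses one deterministic lemma and one probabilistic lemma.

\subsection{Gradient descent on a fixed sample}

The following facts are standard; see \cite{Bub15,PZTT26} for (i) and \cite{HRS16} for the argument behind (ii) and (iii).

\begin{lemma}[Gradient descent]\label{lem:gd}
Assume \textup{(A1)--(A5)} and $\gamma\le1/(\kappa^2M)$. Let $A=A(S)$ denote either $v_T$ or $\overline v_T$. For every sample in $\cZ^n$:
\begin{enumerate}[(i)]
\item $\hL(A)-\hL(w_*)\le\|w_*\|^2/(2\tau)$;
\item $\|A-w_*\|\le\max_{t\le T}\|v_t-w_*\|\le\|w_*\|+\tau\|g\|$;
\item passing to a neighboring sample moves $A$ by at most $2G\tau/n$.
\end{enumerate}
\end{lemma}

\subsection{Swapping one observation}

\begin{lemma}[Weighted swap]\label{lem:swap}
Let $h:\cZ^n\times\cZ\to[0,\infty)$ be bounded and measurable, with $|h(s,z)-h(s',z)|\le\varepsilon$ for all $z$ and all neighbors $s,s'$. For $b\ge0$, put
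\[
 F=\E[h(S,Z)\mid S],\qquad \hF=\frac1n\sum_{j=1}^nh(S,Z_j),\qquad W=(F-b)_+.
\]
Then, for every real $q>2$,
\[
 \E\big[W^{q-1}(F-\hF)\big]\le q\varepsilon\,\E\big[W^{q-1}+bW^{q-2}\big].
\]
\end{lemma}

Boundedness serves only to make the expectations finite. The size of $h$ does not enter the conclusion, so the iterates need not be confined to a ball before the lemma is applied.

\section{Conclusion}

The excess risk bound of \cite{SMR21} follows from the stability of gradient descent and one weighted swap, with the same argument for the last and the averaged iterate. Beyond fixing the constants, the linear model is used only to check that a gradient step is nonexpansive. This holds for every convex $\beta$-smooth objective when $\gamma\le1/\beta$ \cite{HRS16}. Theorem~\ref{thm:main} therefore extends to arbitrary convex, $G$-Lipschitz and $\beta$-smooth losses $f(\cdot,z)$, with $G$ and $\beta$ in place of $\kappa L$ and $\kappa^2M$. Nonsmooth losses are not covered, since their subgradient steps can expand distances.

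\appendix

\section{Appendix: Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}} (Excess risk)]
Let $p=2\log(4/\delta)>2$, so that $pG^2/n=2\rho^2$.

\smallskip\noindent
\emph{Step 1: the gradient at $w_*$.}
The function
\[
 h(s,z)=G\|g(s)\|-\langle g(s),\xi(z)\rangle
\]
takes values in $[0,2G^2]$. Between neighbors, $g$ moves by at most $2G/n$, so $h$ changes by at most $4G^2/n$. Since $\E\xi(Z)=0$, we have $F=G\|g\|$ and $F-\hF=\|g\|^2$. Lemma~\ref{lem:swap} with $b=0$ and $q=2p-1$ gives
\[
 \E\|g\|^{2p}\le\frac{8pG^2}{n}\,\E\|g\|^{2p-2}=16\rho^2\,\E\|g\|^{2p-2}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:g}
 \big(\E\|g\|^{2p}\big)^{1/(2p)}\le4\rho.
\end{equation}

\smallskip\noindent
\emph{Step 2: the excess risk.}
Let $A$ be either output, and now take
\[
 h(s,z)=D(A(s),z),\qquad D(v,z)=f(v,z)-f(w_*,z)-\langle\xi(z),v-w_*\rangle.
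\]
The function $D(\cdot,z)$ is nonnegative by convexity, is $2G$-Lipschitz, and vanishes at $w_*$. By Lemma~\ref{lem:gd}\,(ii) and (iii), $h$ is bounded and Lemma~\ref{lem:swap} applies with $\varepsilon=4G^2\tau/n$. Using $\E\xi(Z)=0$ for $F$, and Lemma~\ref{lem:gd}\,(i) and (ii) for $\hF$, we find
\[
 F=\cL(A)-\cL(w_*),\qquad
 \hF=\hL(A)-\hL(w_*)-\langle g,A-w_*\rangle\le b+\|w_*\|\|g\|+\tau\|g\|^2,
\]
where $b=\|w_*\|^2/(2\tau)$. Let $W=(F-b)_+$. Since $W^p=W^{p-1}(F-b)$, Lemma~\ref{lem:swap} with $q=p$ yields
\[
 \E W^p\le\E\big[W^{p-1}\big(\|w_*\|\|g\|+\tau\|g\|^2+p\varepsilon\big)\big]+p\varepsilon b\,\E W^{p-2}.
\]
Here $p\varepsilon=8\tau\rho^2$ and $p\varepsilon b=(2\|w_*\|\rho)^2$. By H\"older's inequality and \eqref{eq:g}, the number $m=(\E W^p)^{1/p}$ satisfies
\[
 m^2\le\big(4\|w_*\|\rho+16\tau\rho^2+8\tau\rho^2\big)m+(2\|w_*\|\rho)^2.
\]
For $a,c\ge0$, the inequality $m^2\le am+c^2$ forces $m\le a+c$. Hence $m\le6\|w_*\|\rho+24\tau\rho^2$.

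\smallskip\noindent
\emph{Step 3: the tails.}
Markov's inequality gives
\[
 \mathbb P\big(W>10\|w_*\|\rho+40\tau\rho^2\big)\le(3/5)^p,\qquad
 \mathbb P\big(\|g\|>6\rho\big)\le(2/3)^{2p}.
\]
Both right-hand sides are at most $e^{-p/2}=\delta/4$. Exclude the first event for each of the two outputs, and exclude the second event. On what remains, which has probability at least $1-3\delta/4$, the bound \eqref{eq:main} holds and Lemma~\ref{lem:gd}\,(ii) gives the bound on the path.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:smr}}]
Since $\kappa\ge1$, we have $\kappa L\le\kappa^2(M+L)$. Thus \eqref{eq:n} implies $\tau\rho\le1/90$, and
\[
 10\|w_*\|\rho+40\tau\rho^2\le(10\|w_*\|+1)\rho\le11K.
\]
For the particular choice of $\gamma T$, we also have $\|w_*\|^2/(2\tau)\le45(1+\kappa L)K$, so the right-hand side of \eqref{eq:main} is at most $56(1+\kappa L)K$. All four bounds follow because $\log T\ge1$.
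\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:local}} (Local assumptions)]
Outside $[-\kappa R,\kappa R]$, replace $\ell(y,\cdot)$ by its tangent at the nearer endpoint. The new loss satisfies (A3)--(A5) on all of $\R$ with the same constants. On the ball $\|w\|\le R$, the two losses have the same population risk and the same empirical gradient. As $w_*$ is interior to this ball, it is a local minimizer of the new risk, and by convexity a global one.

Apply Theorem~\ref{thm:main} to the new loss. On the event of that theorem, $\tau\rho\le1/90$ shows that the iterates up to time $T$ have norm at most $2\|w_*\|+6/90\le R$. They therefore coincide with the iterates for the original loss, and so do the excess risks of both outputs. The proof of Corollary~\ref{cor:smr} now applies unchanged.
\end{proof}

\section{Appendix: Proofs for Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gd}} (Gradient descent)]
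The difference quotients of $\ell'(y,\cdot)$ lie in $[0,M]$. So for any $v,w\in\cH$ there are $c_j\in[0,M]$ such that
\[
 \nabla\hL(v)-\nabla\hL(w)=H(v-w),\qquad H=\frac1n\sum_{j=1}^nc_j\langle X_j,\cdot\rangle X_j.
\]
The operator $H$ is self-adjoint with $0\preceq\gamma H\preceq I$. Hence $\nabla\hL$ is $(1/\gamma)$-Lipschitz, and the step $\Phi(v)=v-\gamma\nabla\hL(v)$ is $1$-Lipschitz.

(i) Write $d_t=\nabla\hL(v_t)$. Smoothness and then convexity give
\begin{align*}
 \hL(v_{t+1})\le\hL(v_t)-\frac\gamma2\|d_t\|^2
 &\le\hL(w_*)+\langle d_t,v_t-w_*\rangle-\frac\gamma2\|d_t\|^2\\
 &=\hL(w_*)+\frac{\|v_t-w_*\|^2-\|v_{t+1}-w_*\|^2}{2\gamma}.
\end{align*}
Summing, we get $\frac1T\sum_{t=1}^T\hL(v_t)\le\hL(w_*)+\|w_*\|^2/(2\tau)$. The left-hand side is at least $\hL(\overline v_T)$ by convexity, and at least $\hL(v_T)$ because $\hL(v_t)$ is nonincreasing.

(ii) Since $\Phi(w_*)=w_*-\gamma g$,
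\[
 \|v_{t+1}-w_*\|\le\|\Phi(v_t)-\Phi(w_*)\|+\gamma\|g\|\le\|v_t-w_*\|+\gamma\|g\|.
\]
Iterate from $v_0=0$, and note that $A$ is a convex combination of $v_1,\dots,v_T$.

(iii) Let primes refer to the neighboring sample. The maps $\Phi$ and $\Phi'$ differ by at most $2\gamma G/n$ at every point, so
\[
 \|v_{t+1}-v'_{t+1}\|\le\|\Phi(v_t)-\Phi(v'_t)\|+\frac{2\gamma G}{n}\le\|v_t-v'_t\|+\frac{2\gamma G}{n}.
\]
Thus $\|v_t-v'_t\|\le2G\tau/n$ for all $t\le T$, and the same holds for the averages.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:swap}} (Weighted swap)]
The weight $\varphi(x)=(x-b)_+^{q-1}$ is nonnegative and nondecreasing on $\R$, and
\[
 \psi(x)=x\varphi(x)=(x-b)_+^q+b(x-b)_+^{q-1}
\]
is convex and differentiable. Let $S^j$ be $S$ with $Z_j$ replaced by $Z$, and let $F^j$ be the value at $S^j$ of the function $s\mapsto\E h(s,Z)$. Then $F^j\ge F-\varepsilon$. The pairs $(S,Z_j)$ and $(S^j,Z)$ have the same law, so
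\begin{align*}
 \E[\varphi(F)\,h(S,Z_j)]
 &=\E[\varphi(F^j)\,h(S^j,Z)]\\
 &\ge\E[\varphi(F-\varepsilon)\,h(S^j,Z)]
   &&\text{since $h\ge0$ and $\varphi$ is nondecreasing,}\\
 &\ge\E[\varphi(F-\varepsilon)\,(h(S,Z)-\varepsilon)]
   &&\text{since $\varphi\ge0$ and $S,S^j$ are neighbors,}\\
 &=\E\,\psi(F-\varepsilon)
   &&\text{by integrating out $Z$.}
\end{align*}
Averaging over $j$ and using the convexity of $\psi$, we conclude that
\[
 \E[\varphi(F)(F-\hF)]\le\E[\psi(F)-\psi(F-\varepsilon)]\le\varepsilon\,\E\psi'(F)
 \le q\varepsilon\,\E\big[W^{q-1}+bW^{q-2}\big].\qedhere
\]
\end{proof}

\end{document}
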